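# Exact Phase Transition of the Sparse Group Lasso for Change-Point Estimation in High Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study linear regression with a Gaussian design and a coefficient vector that jumps at unknown times. The sparse group Lasso (SGL) of Zhang, Geng and Lai estimates such a model by penalizing the $\ell_2$ and $\ell_1$ norms of every increment. We determine, up to a factor $1+o(1)$, how many noiseless observations it needs to return the number of change-points, their locations and all coefficients exactly. The threshold is the least energy of a drift that steers a Brownian motion through prescribed faces of the dual unit ball. It also separates stable from unstable recovery under noise. We evaluate it in two regimes. For very sparse jumps it reduces to a quadratic program. For the $\ell_2$ penalty alone it has a closed form: in dimension $p$, a segment between two orthogonal jumps needs $(\pi/2)p$ observations. Finally, we show that both penalties are needed. For $s$-sparse jumps, SGL succeeds with $O(s\log(ep/s))$ observations, while the $\ell_2$ penalty alone needs at least $p$ and the $\ell_1$ penalty alone needs at least $2^{s-2}$.

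**Index Terms**—Change-point estimation; Exact recovery; High dimensional regression; Phase transition; Sparse group Lasso.

## I. INTRODUCTION

Data collected over time often follow a regression model whose coefficients change at a few unknown instants. When the number of features $p$ is comparable to or larger than the number of observations $n$, the change-points and the coefficients have to be estimated together from few observations per segment.

One approach is to penalize the increments of the coefficient vector. This gives a single convex program that does not need the number of changes. The $\ell_2$ penalty, known as sum-of-norms regularization or the group fused Lasso, was studied in low dimension in [2], [3]. For high dimensional models, Zhang, Geng and Lai [1] used the SGL penalty [4], which adds an $\ell_1$ term. Their bound on the relative localization error is of order $s^2\sqrt{\log p/n}$, so it is informative when $n\gg s^4\log p$. Their strongest conclusions assume that the estimated number of change-points is correct. This leaves open how many observations the program needs to find the true model, and whether mixing the two penalties gains anything.

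In this paper, we answer both questions. We define a deterministic number $n_c$ and prove that noiseless recovery is exact when $n\ge(1+\varepsilon)n_c$ and fails when $n\le(1-\varepsilon)n_c$. The result allows correlated designs and arbitrary jump sizes, and it covers both $n\asymp p$ and $p\gg n$. We then compute $n_c$ in two regimes, and show that the mixed penalty can need exponentially fewer observations than either of its parts.

Our analysis treats a dual certificate as a path in the dual unit ball. If time along the path is measured by the accumulated squared Lagrange multipliers, the path behaves like a Brownian motion with a drift, and each observation supplies one unit of drift energy. We prove this correspondence in both directions by Gaussian comparison on blocks of observations. The comparison says nothing next to a change-point, where the path touches the boundary and must leave it in one step. There we use an explicit construction based on the curvature that the $\ell_2$ term gives to the dual ball.

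Since [1], optimal or nearly optimal localization rates have been obtained by dynamic programming, binary segmentation and covariance scanning [5]–[8]. These results require the signal strength to exceed its natural scale by an unspecified or diverging factor. For $n\asymp p$, [9] characterizes the iterates of a message passing algorithm exactly. Sharp thresholds for convex programs are known for dense Gaussian measurement matrices [10]–[12], including total variation minimization [13]. That theory does not apply here, because each observation measures the coefficients at a single time. To our knowledge, no sharp threshold was known for a convex estimator in the present model. For the measurement ensembles in [14], a combination of norms does not improve on the order of the individual lower bounds, and the gain of SGL over the Lasso in [15] is logarithmic.

We borrow several tools. The comparison inequality is due to Gordon [16], its combination with convex duality to [17], [18], and its block form to [19], [20]. Brownian bridges were used in [21] to study the optimality conditions of the scalar fused Lasso. Our variational problem is related to the taut string energy of [22], and the idea of a transition in noise sensitivity comes from [23].

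Section II sets up the model, and Section III states and evaluates the threshold. Section IV compares the penalties, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. MODEL

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_2$ and $\mathbb B_\infty$ for the $\ell_2$ and $\ell_\infty$ unit balls, and $[n]=\{1,\dots,n\}$. The restriction of $v$ to a set of coordinates $S$ is $v_S$. All limits are along a sequence of models, and "w.h.p." means with probability tending to one. Inequalities involving constants are asserted sufficiently far along the sequence. The constants $c,C>0$ depend only on $K$ and $c_0$ below, and may change from line to line.

### B. Problem Formulation

We observe
$$y_t=x_t^T\beta_t^*+e_t,\qquad t\in[n],\tag{1}$$
with $x_t,\beta_t^*\in\mathbb R^p$. For any sequence $\beta=(\beta_t)$, put $\beta_0=0$ and $\theta_t=\beta_t-\beta_{t-1}$. The true increments $\theta_t^*$ are nonzero exactly on $\mathbb T=\{t_0,\dots,t_K\}$, where $1=t_0<\dots<t_K<t_{K+1}=n+1$. Thus $\beta_1^*\ne0$ and there are $K$ change-points.

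For $0\le k\le K$, segment $k$ has length $n_k=t_{k+1}-t_k$ and relative length $\ell_k=n_k/n$. The jump $\theta^*_{t_k}$ has support $S_k$ and direction $u_k=\theta^*_{t_k}/\|\theta^*_{t_k}\|$. We set $u_{K+1}=0$.

The estimator of [1] solves
$$\min_\beta\ \frac1n\sum_t(y_t-x_t^T\beta_t)^2+\lambda_n\mathcal R(\theta),\qquad \mathcal R(\theta)=\sum_t\big[\gamma\|\theta_t\|+(1-\gamma)\|\theta_t\|_1\big].\tag{2}$$
Its noiseless form is
$$\min_\beta\ \mathcal R(\theta)\quad\text{subject to}\quad x_t^T\beta_t=x_t^T\beta_t^*,\quad t\in[n].\tag{3}$$
If $\beta^*$ is the unique solution of (3), the program returns $K$, all change-points and all coefficients without error.

For $\gamma>0$, let $\nu=(1-\gamma)/\gamma$ and $N(v)=\|v\|+\nu\|v\|_1$. Then $\mathcal R(\theta)=\gamma\sum_tN(\theta_t)$.

### C. Assumptions on Data

Except in Section IV, we assume the following for a fixed $c_0\in(0,1]$.

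**A1.** The $x_t$ are independent $\mathcal N(0,\Sigma)$ vectors, with $c_0I\preceq\Sigma\preceq I$.

**A2.** $K$ is fixed, and $\ell_k\ge c_0$ and $\|u_k-u_{k+1}\|\ge c_0$ for $0\le k\le K$.

**A3.** $|S_k|\le s\le p$ with $s\to\infty$, and $\gamma\in(0,1]$ satisfies $\nu\sqrt s\le1/c_0$.

The upper bound in A1 is a normalization. A2 excludes consecutive jumps in nearly the same direction, the analogue of the staircase case in [21]. A3 requires the $\ell_1$ term not to overwhelm the $\ell_2$ term on $s$-sparse vectors. Nothing is assumed about the sizes of the jumps.

## III. PHASE TRANSITION

### A. Preliminary

Let $|\cdot|_*$ be the dual norm of $N$. Its unit ball and the faces exposed by the jumps are
$$D=\mathbb B_2+\nu\mathbb B_\infty,\qquad F_k=\partial N(u_k)=u_k+\nu\,\partial\|u_k\|_1\quad(0\le k\le K).$$
We also put $F_{K+1}=\{0\}$ and $W=\mathbb E|x_1|_*$.

**Lemma 1.** *The sequence $\beta^*$ solves (3) if and only if there is $w\in\mathbb R^n$ such that $z_t=\sum_{i\ge t}w_ix_i$ satisfies $z_t\in D$ for all $t$ and $z_{t_k}\in F_k$ for all $k$.*

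*Proof:* In the variables $\theta$, constraint $i$ fixes $\sum_{t\le i}x_i^T\theta_t$. The Lagrange condition, which is necessary and sufficient, is therefore $z_t\in\partial N(\theta^*_t)$ for all $t$. ∎

We call such a path $z$ a certificate. The next definition is its continuous counterpart. Let $B$ be a Brownian motion in $\mathbb R^p$ with $\operatorname{Cov}B(r)=r\Sigma$.

**Definition 1.** For $\eta\ge0$, an *$\eta$-plan* consists of deterministic times $0=r_0<\dots<r_{K+1}$ and a random path $Z=B+V$ on $[0,r_{K+1}]$ such that
$$Z(r_k)\in F_k\ \text{ a.s. for all }k,\qquad \mathbb E|Z(r)|_*^2\le(1+\eta)^2\ \text{ for all }r.$$
The drift $V$ is absolutely continuous and may depend on the whole path $B$. The cost of segment $k$ is
$$\mathcal I_k=\mathbb E\int_{r_k}^{r_{k+1}}\|\Sigma^{-1/2}V'(r)\|^2\,dr.$$
The *critical sample size* is $n_c=n_c(0)$, where
$$n_c(\eta)=\inf_{\eta\text{-plans}}\ \max_{0\le k\le K}\ \mathcal I_k/\ell_k.\tag{4}$$

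The number $n_c$ depends only on $\Sigma$, $\gamma$, the directions $u_k$ and the fractions $\ell_k$. Once the $K+1$ durations $d_k=r_{k+1}-r_k$ are fixed, (4) is a convex problem.

To motivate the definition, take $\Sigma=I$. A block of $m$ observations with multipliers of norm $a$ can move $z$ by roughly any vector in $aG+a\sqrt m\,\mathbb B_2$, where $G$ is standard Gaussian. This is a Brownian increment over time $a^2$ plus a drift of energy at most $m$.

**Lemma 2.** *We have $cW^2\le n_c\le CW^2$, and*
$$n_c\le(1+C\sqrt\eta)\,n_c(\eta)\qquad\text{for }0<\eta\le c.\tag{5}$$
*Moreover $W^2/\log p\to\infty$ and $W^2\le p$. If $\nu>0$, then $W^2\le s+2\nu^{-2}\log(p/s)$.*

*Proof:* The proof is in Appendix A-C. ∎

In particular, the choice $\nu=s^{-1/2}$ gives $n_c\le Cs\log(ep/s)$.

### B. Results for General Models

The following is our main result.

**Theorem 1.** *Assume A1–A3 and fix $\varepsilon\in(0,1)$.*

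*(a) If $n\ge(1+\varepsilon)n_c$, then w.h.p. $\beta^*$ is the unique solution of (3).*

*(b) If $n\le(1-\varepsilon)n_c$, then w.h.p. $\beta^*$ is not a solution of (3).*

The same threshold governs the penalized estimator (2). We measure error by
$$\operatorname{Err}(\beta)=\frac1n\sum_t\|\beta_t-\beta_t^*\|+\frac1n\sum_t\operatorname{dist}(t,\mathbb T)\,\|\theta_t\|.$$
The second term charges each estimated jump for its distance from the true ones.

**Proposition 1.** *Assume A1–A3 and fix $\varepsilon\in(0,1)$.*

*(a) Suppose $(1+\varepsilon)n_c\le n=O(n_c)$. There are random variables $C_n$, bounded in probability and not depending on the noise, such that w.h.p. the following holds. For every $e\in\mathbb R^n$, every $\lambda_n>0$ and every solution $\hat\beta$ of (2),*
$$\operatorname{Err}(\hat\beta)\le C_n\Big(\lambda_n+\frac{\|e\|^2}{n\lambda_n}\Big).$$

*(b) Suppose $n\le(1-\varepsilon)n_c$. Then w.h.p. some neighborhood of $\beta^*$, depending on the design, contains no solution of (2) for any $e$ and any $\lambda_n>0$.*

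With $\lambda_n=\|e\|/\sqrt n$, the error above the threshold is at most proportional to the noise level. Below the threshold, no choice of $\lambda_n$ makes it vanish with the noise. Both results are proved in Appendix B.

### C. Simplified Results for Isotropic Designs

Here we take $\Sigma=I$ and evaluate (4). The proofs are in Appendix C. The first result covers, for instance, $\nu\asymp s^{-1/2}$ with $s=o(p)$.

**Proposition 2.** *If $p\nu^2\to\infty$, then*
$$n_c=(1+o(1))\,\frac{2\log(p\nu^2)}{\nu^2}\,Q,\qquad Q=\min_{f_k\in F_k}\ \sum_{k=0}^K\frac{\|f_k-f_{k+1}\|^2}{\ell_k}.$$

The second result concerns the group fused Lasso, $\gamma=1$. Here A3 holds with $s=p\to\infty$, so no sparsity is needed.

**Proposition 3.** *Let $\gamma=1$. For $k<K$, let $\alpha_k\in(0,\pi)$ be the unique solution of*
$$\cos\alpha_k\cdot\exp\big(\alpha_k\tan(\alpha_k/2)\big)=\langle u_k,u_{k+1}\rangle,\tag{6}$$
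*and put*
$$\Lambda_k=\frac{\alpha_k}{\sin\alpha_k}\quad(k<K),\qquad \Lambda_K=\frac12+\frac\pi4.$$
*Then $n_c=p\max_k\Lambda_k/\ell_k$.*

**Remark 1.** By Theorem 1, the group fused Lasso succeeds w.h.p. if $n_k\ge(1+\varepsilon)\Lambda_kp$ for every $k$. It fails w.h.p. if $n_k\le(1-\varepsilon)\Lambda_kp$ for some $k$. Orthogonal jumps give $\Lambda_k=\pi/2$. With known change-points, $p$ observations per segment would suffice.

## IV. THE ROLE OF THE TWO PENALTIES

The next result is nonasymptotic and does not use A2 or A3. It is proved in Appendix D.

**Proposition 4.** *Let the $x_t$ be independent $\mathcal N(0,I)$ vectors and let $|S_K|=s$. Let $P$ be the probability that $\beta^*$ solves (3).*

*(a) If $\gamma=1$ and $n_K<p$, then $P=0$.*

*(b) If $\gamma=0$, then $P\le n_K2^{1-s}$.*

*(c) If $0<\gamma<1$, $s\ge256$ and $n_K\le\lfloor s/256\rfloor\big(\log_2(\nu\sqrt s)-3\big)$, then $P\le3n_Ke^{-s/512}$.*

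**Remark 2.** Take $p=2^s$ and jumps with exactly $s$ nonzero entries that satisfy A2. SGL with $\nu=s^{-1/2}$ succeeds w.h.p. with $O(s^2)$ observations. Each pure penalty needs at least $2^{s-2}$ observations to succeed with probability $1/2$. This separation concerns exact recovery, and does not rule out good approximations by the $\ell_1$ penalty.

**Remark 3.** If $n=O(s)$, part (c) shows that recovery fails w.h.p. whenever $\nu\sqrt s\to\infty$. In this regime the bound on $\nu$ in A3 is necessary, and no fixed $\gamma<1$ works.

## V. NUMERICAL EXAMPLES

The values below are evaluations of the formulas, not simulations. Proposition 3 gives the following numbers of observations per dimension.

| $\langle u_k,u_{k+1}\rangle$ | 0.979 | 0.915 | 0.707 | 0 | −1 | last segment |
|---|---|---|---|---|---|---|
| $\Lambda_k$ | 1.11 | 1.21 | 1.36 | 1.57 | 1.73 | 1.29 |

For Proposition 2, let the segments have equal length, and let $\beta_t^*$ alternate between $v$ and $0$. Suppose $v$ has $s=o(p)$ nonzero entries of equal magnitude, and take $\nu=a/\sqrt s$ with $a$ fixed. Then
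$$n_c=(1+o(1))\,2(K+1)(4K+1)(1+1/a)^2\,s\log(p/s).$$
For $K=0$ and large $a$, this approaches the basis pursuit threshold $2s\log(p/s)$ of [10]. The leading constant grows quadratically with the number of changes.

## VI. CONCLUSION

We have located the exact recovery threshold of SGL in change-point regression and expressed it as a Brownian control problem. The threshold also determines stability under noise, and the mixed penalty can be exponentially better than either component. Our proofs need a Gaussian design and a fixed number of change-points. A closed form for $\nu\asymp s^{-1/2}$ and $s\asymp p$ remains open, as does the exact threshold when $\nu\sqrt s\to\infty$.

## APPENDIX A: PROOF OF SUPPORTING LEMMAS

### A. Gaussian Tools

We use three known facts. Here $G$ is a standard Gaussian vector.

**(G1)** If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(G)\le L^2$, and each tail of $f(G)-\mathbb Ef(G)$ beyond $t$ has probability at most $e^{-t^2/(2L^2)}$.

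**(G2)** ([16], with (G1).) Let $\|\cdot\|_\circ\le L\|\cdot\|$ be a norm, and let $A$ be a standard Gaussian matrix with $m$ rows. With probability at least $1-2e^{-t^2/2}$, all unit vectors $w$ satisfy
$$\big|\,\|A^Tw\|_\circ-\mathbb E\|G\|_\circ\big|\le L(\sqrt m+t).$$

Since $|\Sigma^{1/2}v|_*\le\|v\|$ and $W\to\infty$ (Appendix A-C), (G1) gives $\mathbb E|x_1|_*^2\le2W^2$. For a deterministic set $\mathcal T$ of $m$ times, (G2) gives w.h.p.
$$\Big(\frac{3W}4-\sqrt m\Big)\|w\|\le\Big|\sum_{t\in\mathcal T}w_tx_t\Big|_*\le\Big(\frac{5W}4+\sqrt m\Big)\|w\|\quad\text{for all }w\in\mathbb R^{\mathcal T}.\tag{7}$$

**(G3)** ([16], [19], [20].) For $i\in[J]$, let $A_i\in\mathbb R^{m_i\times p}$, $G_i\in\mathbb R^p$ and $H_i\in\mathbb R^{m_i}$ be independent and standard Gaussian. Let $w=(w_i)$ and $h=(h_i)$ range over compact sets, and let $\psi(w,h)$ be continuous. Let $\Phi$ and $\Phi'$ be the min-max values of
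$$\sum_iw_i^TA_ih_i+\psi\qquad\text{and}\qquad\sum_i\big(\|w_i\|G_i^Th_i+\|h_i\|H_i^Tw_i\big)+\psi.$$
The outer minimum is over $w$ in both or over $h$ in both. Then $\mathbb P(\Phi<t)\le2^J\mathbb P(\Phi'<t)$, and likewise for the events $\{\,\cdot\le t\}$.

To obtain (G3) from [16], add $\sum_i\varsigma_i\|w_i\|\|h_i\|$ to the first process, with independent standard normal $\varsigma_i$. Its covariance then exceeds that of the second by
$$\sum_i\big(\|w_i\|\|w_i'\|-\langle w_i,w_i'\rangle\big)\big(\|h_i\|\|h_i'\|-\langle h_i,h_i'\rangle\big)\ge0,$$
with equality if $w=w'$ or $h=h'$. Gordon's inequality applies, and restricting to $\{\varsigma_i\le0\text{ for all }i\}$ costs the factor $2^J$.

**Lemma 3.** *Let $\mathcal C\subset(\mathbb R^p)^J$ be nonempty, compact and convex, and let $\kappa,\bar a>0$.*

*(a) Let $q$ be the probability that no $f\in\mathcal C$ satisfies $\|f_i-G_i\|\le\|H_i\|-\kappa$ for all $i$. With probability at least $1-2^Jq$, for every $\zeta$ with all $\|\zeta_i\|\le\kappa$ there is $w$ with all $\|w_i\|\le1$ and $(A_i^Tw_i+\zeta_i)_i\in\mathcal C$.*

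*(b) We have*
$$\mathbb P\big(\exists w:\|w\|\le\bar a,\ (A_i^Tw_i)_i\in\mathcal C\big)\le2^J\,\mathbb P\big(\exists a\in\mathbb R_+^J,\,f\in\mathcal C:\|a\|\le\bar a,\ \|f_i-a_iG_i\|\le a_i\|H_i\|\ \forall i\big).$$

*Proof:* (a) In (G3), minimize over $\|h\|=1$, maximize over $\|w_i\|\le1$, and take $\psi=-\kappa\sum_i\|h_i\|-\min_{f\in\mathcal C}\langle f,h\rangle$. If some $\zeta$ admits no $w$, strict separation gives $\Phi<0$. If $f$ exists as stated, the choice $w_i=H_i/\|H_i\|$ gives $\Phi'\ge0$.

(b) Minimize over $\|w\|\le\bar a$, maximize over $\|h\|\le1$, and take $\psi=-\max_{f\in\mathcal C}\langle f,h\rangle$. The first event implies $\Phi\le0$. Suppose $\Phi'\le0$, and put $a_i=\|w_i\|$ for a minimizing $w$. Then for all $h$,
$$\sum_ia_i\langle G_i,h_i\rangle\le\max_{f\in\mathcal C}\langle f,h\rangle+\sum_ia_i\|H_i\|\|h_i\|.$$
Hence $(a_iG_i)_i\in\mathcal C+\prod_ia_i\|H_i\|\mathbb B_2$, which is the second event. ∎

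The next lemma turns constraints in expectation into constraints that hold w.h.p.

**Lemma 4.** *Fix $J$, $C'$ and $\varepsilon>0$. Let $\mathcal V$ be convex, and let $\psi_j(v,G)\ge0$, $j\in[J]$, be convex in $v$ and 1-Lipschitz in $G$. Suppose a random $v^0\in\mathcal V$ satisfies $\mathbb E\psi_j(v^0,G)\le b_j\le C'W$ for all $j$. Then w.h.p., uniformly over these data, some $v\in\mathcal V$ satisfies $\psi_j(v,G)\le b_j+\varepsilon W$ for all $j$.*

*Proof:* Put $f_\pi(G)=\inf_v\sum_j\pi_j\psi_j(v,G)$. If no such $v$ exists, separation in $\mathbb R^J$ gives a probability vector $\pi$ with $f_\pi(G)\ge\sum_j\pi_jb_j+\varepsilon W$. Round its entries up to multiples of $\min\{1,\varepsilon/(2C')\}/J$, obtaining $\pi'$. Then
$$f_{\pi'}(G)\ge f_\pi(G)\ge\sum_j\pi'_jb_j+\varepsilon W/2.$$
There are boundedly many possible $\pi'$. Each $f_{\pi'}$ is 2-Lipschitz with mean at most $\sum_j\pi_j'b_j$, so (G1) completes the proof. ∎

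### B. Geometry of the Dual Ball

Soft thresholding at level $\nu$ is 1-Lipschitz and maps $F_k$ to $u_k$. By A2,
$$\operatorname{dist}(F_k,F_{k+1})\ge c_0.\tag{8}$$
Since $D=\mathbb B_2+\nu\mathbb B_\infty$, for any vector $\xi$ and coordinate set $S$ we can write
$$\xi=\xi^0+\xi^1,\qquad \xi^0_S=0,\quad\|\xi^0\|_\infty\le\nu|\xi|_*,\quad\|\xi^1\|\le(1+\nu\sqrt{|S|})\,|\xi|_*.\tag{9}$$
For $k\le K$, call $g\in F_k$ *central* if $|g_j|\le\nu/2$ for all $j\notin S_k$.

**Lemma 5.** *There is a constant $C_1$ such that, for every central $g\in F_k$ and every $\xi$,*
$$|g-\xi|_*^2\le1-\frac{2\langle\xi,u_k\rangle}{N(u_k)}+C_1|\xi|_*^2.$$

*Proof:* Put $d=|\xi|_*$ and $a=\langle\xi,u_k\rangle/N(u_k)$, so that $|a|\le d$. If $d\ge1/8$, the left side is at most $(1+d)^2\le1-2a+33d^2$.

If $d<1/8$, write $g-\xi=(1-a)(g-\xi')$ with $\xi'=(\xi-ag)/(1-a)$. Then $|\xi'|_*\le3d$, and $\langle\xi',u_k\rangle=0$ because $\langle g,u_k\rangle=N(u_k)$. Decompose $\xi'=\xi^0+\xi^1$ by (9) with $S=S_k$. Centrality gives $g-u_k-\xi^0\in\nu\mathbb B_\infty$. Since $\xi^1\perp u_k$, we have $\|u_k-\xi^1\|^2\le1+Cd^2$. Thus $|g-\xi|_*^2\le(1-a)^2(1+Cd^2)$, which gives the claim. ∎

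For the rest of the paper, fix a constant $b>0$ so small that
$$b\le\frac1{16(K+1)},\qquad\frac2{b\,N(u_k)}\ge9C_1+1\quad(0\le k\le K).\tag{10}$$
This is possible because $N(u_k)\le1+1/c_0$.

**Lemma 6.** *Let vectors $\xi_k^+$ $(0\le k\le K)$ and $\xi_k^-$ $(1\le k\le K)$ be given, and set $\xi^-_{K+1}=g_{K+1}=0$. There are central points $g_k\in F_k$, continuous in these vectors, such that*
$$\Delta_k=(g_k-\xi_k^+)-(g_{k+1}-\xi_{k+1}^-)$$
*has the following properties.*

*(a) If all $|\xi_j^\pm|_*\le1/(4K+4)$, then $\|\Delta_k\|\le C$.*

*(b) If each $\xi_j^\pm$ is Gaussian with covariance at most $I$ and $\mathbb E|\xi_j^\pm|_*\le1/(8K+8)$, then $\mathbb E\|\Delta_k\|^2\le C$.*

*Proof:* Let $S=\bigcup_kS_k$. Let $\Pi$ be the Euclidean projection onto $\{v:v_S=0,\ \|v\|_\infty\le\nu/(4K+4)\}$, and put $\varrho(\xi)=\|\xi-\Pi\xi\|$. Define
$$g_k=u_k+\nu\operatorname{sign}(u_k)+\sum_{j=k}^K\big(\Pi\xi_j^+-\Pi\xi_{j+1}^-\big).$$
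These points are central, and $\|\Delta_k\|\le C+\varrho(\xi_k^+)+\varrho(\xi_{k+1}^-)$.

By (9), $\varrho(\xi)\le C$ whenever $|\xi|_*\le1/(4K+4)$. This proves (a). In (b), Markov's inequality gives $\varrho(\xi_j^\pm)\le C$ with probability at least $1/2$. As $\varrho$ is 1-Lipschitz, (G1) bounds its second moment. ∎

### C. Proof of Lemma 2

*1) Bounds on $W$.* Jensen's inequality gives $\sqrt{c_0}\,\mathbb E|G|_*\le W\le\mathbb E|G|_*\le\sqrt p$. Fix $j$, and let $S$ index the largest entry in each of $j$ disjoint groups of $\lfloor p/j\rfloor$ coordinates. Once $s\ge j$, (9) gives $|G|_*\ge c\|G_S\|$, so $W^2\ge cj\log(p/j)$. Since $j$ is arbitrary, $W^2/\log p\to\infty$.

For a scalar standard normal $\varsigma$ and $t\ge0$,
$$\mathbb E(|\varsigma|-t)_+^2\le e^{-t^2/2}.\tag{11}$$
Also $|G|_*\le\max\{t/\nu,\operatorname{dist}(G,t\mathbb B_\infty)\}$. Taking $t^2=2\log(p/s)$ gives the last bound on $W$.

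*2) Durations.* Every $\eta$-plan with $\eta\le1$ and finite costs satisfies
$$\frac{c_0^2}{\mathcal I_k}\le d_k\le\frac C{W^2}\Big(1+\frac{\mathcal I_k}{W^2}\Big),\qquad\mathcal I_k\ge cW^2.\tag{12}$$
Indeed, $\mathbb EZ(r_k)\in F_k$, so (8) and Cauchy–Schwarz give $c_0^2\le d_k\mathcal I_k$.

On an interval of length $25/W^2$, the increment of $B$ has expected dual norm $5$, while that of $Z$ has expected dual norm at most $4$. The increment of $V$ thus has expected Euclidean norm at least $1$, and the interval costs at least $W^2/25$. This proves the upper bound on $d_k$. The last claim follows from this cost if $d_k\ge25/W^2$, and from $c_0^2\le d_k\mathcal I_k$ otherwise. In particular $n_c\ge cW^2$.

*3) Proof of (5).* Let $0<\delta\le1/2$ and $\eta=\delta^2b^2/2$, and take an $\eta$-plan with finite costs. With new independent copies $B_k^\pm$ of $B$, put
$$\xi_k^\pm(r)=B_k^\pm(r)+rW^2u_k/b,\qquad0\le r\le\tau:=\delta b^2/W^2.$$
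Then $\mathbb E|\xi_k^\pm(r)|_*^2\le9rW^2$ and $\mathbb E|\xi_k^\pm(\tau)|_*\le2b$. Apply Lemma 6(b) to the vectors $\xi_k^\pm(\tau)$. Lemma 5 holds pointwise, so by (10),
$$\mathbb E|g_k-\xi_k^\pm(r)|_*^2\le1-rW^2.\tag{13}$$
Let $Y_k$ move linearly from $g_k-\xi_k^+(\tau)$ to $g_{k+1}-\xi_{k+1}^-(\tau)$ on $[r_k,r_{k+1}]$. Form a new segment $k$ from three consecutive pieces:

- $(1-\delta)Z(r_k)+\delta(g_k-\xi_k^+(r))$, with $r$ going from $0$ to $\tau$;
- $(1-\delta)Z(r)+\delta Y_k(r)$, with $r$ going from $r_k$ to $r_{k+1}$;
- $(1-\delta)Z(r_{k+1})+\delta(g_{k+1}-\xi_{k+1}^-(r))$, with $r$ going from $\tau$ to $0$ (omitted if $k=K$).

The new path is continuous and visits the required faces. By (13), the root mean square of its dual norm is at most $1$ on the outer pieces. On the middle piece it is at most $(1-\delta)(1+\eta)+\delta(1-\delta b^2/2)\le1$.

Each piece has the form $a(\tilde B+\tilde V)$, where $a\in\{\delta,1-\delta\}$ and the Brownian motions $\tilde B$ of different pieces are independent. Multiply the duration of the piece by $a^2$. This turns $a\tilde B$ into a copy of $B$, and the cost of the piece becomes the energy of $\tilde V$ on the old clock. We obtain a $0$-plan whose costs are at most
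$$\big(\sqrt{\mathcal I_k}+C\delta/\sqrt{d_k}\big)^2+C\delta W^2\le(1+C\delta)\mathcal I_k,$$
by (12). This proves (5).

*4) Upper bound on $n_c$.* Fix a constant $\eta\le1/(8K+8)$ for which (5) holds, and take $d_k=\eta^2/W^2$. Apply Lemma 6(b) with $\xi_k^+=B(r_k)-B(r_{k+1})$ and $\xi_k^-=0$. Let $Z(r_k)=g_k$, with $V$ linear in between.

On each segment, $Z$ is a convex combination of points of $D$ plus a Brownian bridge, so this is an $\eta$-plan. The increment of $V$ is $-\Delta_k$, so $\mathcal I_k\le C/d_k\le CW^2$. Now apply (5). ∎

## APPENDIX B: PROOF FOR THE RESULTS IN SECTION III-B

In both directions we use $M$ blocks per segment, and put $J=(K+1)M$. Block $i\in[J]$ joins grid points $i-1$ and $i$, and grid point $kM$ corresponds to $t_k$. We write $i\sim k$ if block $i$ belongs to segment $k$. The design rows in block $i$ form the matrix $A_i\Sigma^{1/2}$, with $A_i$ standard Gaussian. The constants $c,C$ do not depend on $M$, $\delta$ or $\eta$.

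### A. Proof for Theorem 1(a)

Choose a $0$-plan with $\mathcal I_k\le(1+\varepsilon/2)n_c\ell_k$. By Lemma 2 and (12),
$$\mathcal I_k\le CW^2,\qquad n_k-\mathcal I_k\ge c\varepsilon W^2,\qquad c/W^2\le d_k\le C/W^2.\tag{14}$$
We will fix a small $\delta=\delta(\varepsilon)\le1/2$, put $\eta=c_0\delta^2b^2/16$, and then fix a large $M$.

*1) Leaving the boundary.* Let $m=\lceil\delta W^2\rceil$. Reserve the $m$ observations $t_k,t_k+1,\dots$ and, if $k\ge1$, the $m$ observations $t_k-1,t_k-2,\dots$. Call these ordered sets the $+$ and $-$ *gates* at $t_k$. They are disjoint for small $\delta$. Summing over the first $j$ members of a gate, define
$$\xi_k^\pm(j)=\frac b{W^2}\sum\langle x_t,u_k\rangle x_t,\qquad\chi_k^\pm(j)=\sum\langle x_t,u_k\rangle^2.$$
We have $\langle\xi_k^\pm(j),u_k\rangle=b\chi_k^\pm(j)/W^2$. By (7) and the law of large numbers, w.h.p.
$$|\xi_k^\pm(j)|_*\le\frac{3b}W\sqrt{\chi_k^\pm(j)}\quad\text{for all }j\le m,\qquad\frac{c_0\delta W^2}2\le\chi_k^\pm(m)\le2\delta W^2.$$
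Condition on gate observations that satisfy these bounds. Lemma 6(a), applied to the vectors $\xi_k^\pm(m)$, gives central points $g_k$ with $\|\Delta_k\|\le C$. Lemma 5 and (10) then give
$$|g_k-\xi_k^\pm(j)|_*\le1-\frac{b^2\chi_k^\pm(j)}{2W^2},\qquad0\le j\le m.\tag{15}$$
At $j=m$ the right side is at most $1-c_0\delta b^2/4$.

*2) Following the plan.* Divide each $[r_k,r_{k+1}]$ into $M$ equal intervals. Let $v_i^0$ be the value of $Z$ at grid point $i$. For $i\sim k$ and $v=(v_0,\dots,v_J)$, put
$$a_i=\sqrt{d_k/M},\qquad T_i(v)=\frac{\Sigma^{-1/2}}{a_i}\Big(v_{i-1}-v_i+\frac{\delta\Delta_k}{(1-\delta)M}\Big).$$
Write the increment of $B$ on interval $i$ as $-a_i\Sigma^{1/2}G_i$, and let $\iota_i$ be the cost of that interval. Put $\kappa=\delta W/\sqrt M$. Cauchy–Schwarz and (14) give
$$\mathbb E\|T_i(v^0)-G_i\|\le\rho_i:=\sqrt{\iota_i}+C\kappa.$$
Assign $m_i=\lceil(\rho_i+3\kappa)^2\rceil$ observations to block $i$. By Minkowski's inequality and (14), for small $\delta$,
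$$2m+\sum_{i\sim k}m_i\le2m+\big(\sqrt{\mathcal I_k}+C\delta W\big)^2+M\le n_k.$$
The blocks therefore fit consecutively between the gates, starting at $\bar t_k=t_k+m$. Leftover observations receive $w_t=0$.

Let
$$\mathcal V=\{v:\ v_{kM}\in F_k\text{ for all }k,\ \ |v_i|_*\le1+\eta\text{ for all }i\}.$$
Apply Lemma 4 on $\{v:v_{kM}\in F_k\ \forall k\}$ to the functions $\|T_i(v)-G_i\|$ and $W|v_i|_*$. W.h.p. some $v\in\mathcal V$ has $\|T_i(v)-G_i\|\le\rho_i+\kappa$ for all $i$. Also $\|H_i\|\ge\rho_i+2\kappa$ w.h.p. Thus Lemma 3(a) applies to $\mathcal C=T(\mathcal V)$ with $q\to0$, uniformly in the conditioning.

Multiply its conclusion for block $i$ by $(1-\delta)a_i\Sigma^{1/2}$, and note that $a_i\kappa\ge c\delta/M$. We find that w.h.p., for all vectors $f_0,\dots,f_K$ of norm at most $c\delta/M$, there are $v\in\mathcal V$ and multipliers of norm at most $a_i$ on block $i$ such that
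$$\sum_{t\in\text{block }i}\big(w_tx_t+f_k\mathbf 1\{t=\bar t_k\}\big)=(1-\delta)(v_{i-1}-v_i)+\frac{\delta\Delta_k}M,\qquad i\sim k.\tag{16}$$

*3) Joining the pieces.* On the $\pm$ gate at $t_k$, put $w_t=\pm\delta b\langle x_t,u_k\rangle/W^2$. The full vector satisfies $\|w\|\le C/W$. Define
$$z_{n+1}=0,\qquad z_t-z_{t+1}=w_tx_t+\sum_kf_k\mathbf 1\{t=\bar t_k\}.$$
Summing backwards, and using (16) and the definition of $\Delta_k$, we get on every gate
$$z_{t_k\pm j}=(1-\delta)v_{kM}+\delta\big(g_k-\xi_k^\pm(j)\big),\qquad0\le j\le m.$$
Hence $z_{t_k}\in F_k$, and (15) gives $1-|z_{t_k\pm j}|_*\ge\delta b^2\chi_k^\pm(j)/(2W^2)$.

At a block boundary in segment $k$, $z$ equals $(1-\delta)v_i$ plus $\delta$ times a convex combination of $g_k-\xi_k^+(m)$ and $g_{k+1}-\xi_{k+1}^-(m)$. Its dual norm is therefore at most
$$(1-\delta)(1+\eta)+\delta(1-c_0\delta b^2/4)\le1-3\eta.$$
Inside block $i$, by (7), $z$ differs from its value at the end of the block by at most $a_i(5W/4+\sqrt{m_i})\le C/\sqrt M$ in dual norm. Choose $M$ so that this is at most $\eta$.

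Put $\omega_t=j/n$ if $t=t_k\pm j$ with $k\le K$ and $0\le j\le m$, and $\omega_t=1$ otherwise. Let $\chi_*$ be the minimum of $1$ and all ratios $\chi_k^\pm(j)/j$ with $1\le j\le m$. Each ratio is at least $c_0$ times an average of $j$ squared standard normals. By the strong law, the infimum of such averages over all $j$ is a.s. positive, so $1/\chi_*$ is bounded in probability. Since $W^2\le Cn$, we have shown that
$$1-|z_t|_*\ge c_\varepsilon\chi_*\omega_t\qquad\text{for all }t\in[n],\tag{17}$$
where $c_\varepsilon>0$ depends only on $\varepsilon$, $K$ and $c_0$.

*4) An error inequality.* Take any $\beta$ and put $h_t=\beta_t-\beta_t^*$. Write $Xh$ for the vector $(x_t^Th_t)_t$. Choose $f_k$ parallel to $h_{\bar t_k}$, with the largest allowed norm. Summation by parts gives
$$\sum_t\langle z_t,\theta_t-\theta_t^*\rangle=\langle w,Xh\rangle+\frac{c\delta}M\sum_k\|h_{\bar t_k}\|.$$
We have $\langle z_t,\theta_t^*\rangle=N(\theta_t^*)$ and $\langle z_t,\theta_t\rangle\le|z_t|_*N(\theta_t)$. With (17), this yields
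$$\sum_t\big[N(\theta_t)-N(\theta_t^*)\big]+\frac CW\|Xh\|\ge c_\varepsilon\chi_*\sum_t\omega_t\|\theta_t\|+\frac{c\delta}M\sum_k\|h_{\bar t_k}\|.$$
Within segment $k$, express each $h_t-h_{\bar t_k}$ as a signed sum of increments $\theta_i$. A given $\theta_i$ occurs for at most $n\omega_i$ values of $t$. Also $\operatorname{dist}(i,\mathbb T)\le n\omega_i$. Thus
$$\operatorname{Err}(\beta)\le\sum_k\|h_{\bar t_k}\|+2\sum_t\omega_t\|\theta_t\|.$$
We conclude that w.h.p., for all $\beta$,
$$\operatorname{Err}(\beta)\le C_n'\Big(\frac{\mathcal R(\theta)-\mathcal R(\theta^*)}\gamma+\frac CW\|Xh\|\Big),\tag{18}$$
where $C_n'$ is bounded in probability. A solution of (3) has $Xh=0$ and $\mathcal R(\theta)\le\mathcal R(\theta^*)$, so it equals $\beta^*$. ∎

### B. Proof for Theorem 1(b)

Suppose that, along a subsequence, $n\le(1-\varepsilon)n_c$ and a certificate exists with probability bounded away from zero. Fix a small $\eta>0$ and a large $M$. We construct an $\eta$-plan whose costs contradict (5).

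*1) Comparison.* Since $n\le CW^2$, we can split $[n]$ into at most $C$ intervals of length at most $W^2/16$. The increment of a certificate over each interval has dual norm at most $2$. By (7), w.h.p. every certificate has $\|w\|\le C_2/W$ for a constant $C_2$.

Split segment $k$ into $M$ consecutive, possibly empty, blocks of sizes $m_i\le\lceil n_k/M\rceil$. Let
$$\mathcal V=\{v:\ v_i\in D\text{ for all }i,\ \ v_{kM}\in F_k\text{ for all }k\},\qquad T_i(v)=\Sigma^{-1/2}(v_{i-1}-v_i).$$
By Lemma 3(b), with probability bounded away from zero there are $v\in\mathcal V$ and $a\in\mathbb R_+^J$ with $\|a\|\le C_2/W$ and $\|T_i(v)-a_iG_i\|\le a_i\|H_i\|$ for all $i$.

*2) Making $a$ deterministic.* Define
$$f_a(G)=\min_{v\in\mathcal V}\max_i\big(\|T_i(v)-a_iG_i\|-a_i\sqrt{m_i}\big)_+.$$
W.h.p. $\|H_i\|\le\sqrt{m_i}+\sqrt W$ and $\|G_i\|\le2\sqrt p$ for all $i$. On these events, round each $a_i$ from step 1 down to a multiple of $1/p$. The rounded vector satisfies
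$$f_a(G)\le C_2/\sqrt W+\sqrt n/p+2/\sqrt p=o(1).$$
There are at most $p^J$ rounded vectors. Hence one deterministic $a$ satisfies this bound with probability at least $p^{-J-1}$. The function $f_a$ is $(C_2/W)$-Lipschitz, so (G1) gives
$$\mathbb Ef_a\le o(1)+\frac{C_2}W\sqrt{2(J+1)\log p}=o(1),$$
by Lemma 2. The variance bound in (G1) then gives $\mathbb Ef_a^2=o(1)$. For a measurable minimizer $v=v(G)$, we can therefore write
$$T_i(v)=a_iG_i+U_i+E_i,\qquad\|U_i\|\le a_i\sqrt{m_i},\qquad\mathbb E\|E_i\|^2=o(1).$$

*3) Shortening the steps.* Put $\tilde a_i=\min\{a_i,\eta/W\}$. Represent $a_iG_i$ as $\tilde a_iG_i'+(a_i^2-\tilde a_i^2)^{1/2}G_i''$, with independent standard Gaussian vectors. Take conditional expectations given $G'$, and denote them by bars. By convexity $\bar v\in\mathcal V$, and
$$T_i(\bar v)=\tilde a_iG_i'+\bar U_i+\bar E_i,$$
where $\bar U_i$ and $\bar E_i$ obey the same bounds as before.

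Put $d_k=\sum_{i\sim k}\tilde a_i^2$. This is positive. Otherwise $\bar v_{kM}-\bar v_{(k+1)M}$ would tend to zero in mean square, contrary to (8).

*4) The plan.* Let $B$ have increments $-\tilde a_i\Sigma^{1/2}G_i'$ over consecutive intervals of lengths $\tilde a_i^2$, filled in with independent Brownian bridges. Put $V(0)=\bar v_0$, and on each nondegenerate interval $i\sim k$ put
$$\Sigma^{-1/2}V'=-\frac{\bar U_i}{\tilde a_i^2}-\frac1{d_k}\sum_{j\sim k}\bar E_j.$$
Degenerate intervals have $\bar U_i=0$, so $Z(r_k)=\bar v_{kM}\in F_k$.

On interval $i$, the path $Z$ is the sum of three terms: a convex combination of $\bar v_{i-1}$ and $\bar v_i$, a Brownian bridge of duration at most $\eta^2/W^2$, and an error of norm at most $2\sum_j\|\bar E_j\|$. The root mean square of $|Z(r)|_*$ is thus at most $1+\eta/\sqrt2+o(1)$. So $Z$ is an $\eta$-plan.

Since $a_i^2/\tilde a_i^2\le1+a_i^2W^2/\eta^2$, its costs satisfy
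$$\sqrt{\mathcal I_k}\le\Big(n_k+\Big\lceil\frac{n_k}M\Big\rceil\frac{C_2^2}{\eta^2}\Big)^{1/2}+\frac{o(1)}{\sqrt{d_k}}.$$
By (12), the last term is $o(\sqrt{\mathcal I_k})$. Now (5) gives
$$n_c\le(1+C\sqrt\eta)(1+o(1))\Big[\Big(1+\frac{C_2^2}{M\eta^2}\Big)n+\frac{C_2^2}{c_0\eta^2}\Big].$$
For small $\eta$ and then large $M$, this contradicts $n\le(1-\varepsilon)n_c$, because $n_c\to\infty$. Lemma 1 completes the proof. ∎

### C. Proof for Proposition 1

(a) Put $h=\hat\beta-\beta^*$, $\sigma=\|e\|/\sqrt n$, $x=\|Xh\|/\sqrt n$ and $\lambda=\gamma\lambda_n$. Comparing the objective in (2) at $\hat\beta$ and at $\beta^*$ gives
$$\frac{\mathcal R(\hat\theta)-\mathcal R(\theta^*)}\gamma\le\frac{2\sigma x-x^2}\lambda.$$
Since $n=O(W^2)$, there is a constant $C'$ such that the bracket in (18) is at most
$$\frac{2\sigma x-x^2}\lambda+C'x\le\frac{(\sigma+C'\lambda/2)^2}\lambda.$$
A3 implies $\gamma\to1$, and the claim follows.

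(b) By the optimality conditions, every solution $\hat\beta$ of (2) has a path $z_t=\sum_{i\ge t}w_ix_i$ with $z_t\in\partial N(\hat\theta_t)$. For a fixed design, these paths lie in the intersection of $D^n$ with a linear subspace, which is compact. The graph of $\partial N$ is closed. If solutions of (2) accumulated at $\beta^*$, a limit of their paths would be a certificate. By Theorem 1(b), w.h.p. there is none. ∎

## APPENDIX C: PROOF FOR THE SIMPLIFIED RESULTS IN SECTION III-C

### A. Proof for Proposition 2

Put $L=\log(p\nu^2)\to\infty$ and $S=\bigcup_kS_k$. By (8) and A3, $c\le Q\le C$.

*1) Upper bound.* Take minimizers $f_k$ in the definition of $Q$. We may assume that they vanish outside $S$. Put
$$R=\frac{\nu^2}{2L},\qquad d_k=\frac{R\,\|f_k-f_{k+1}\|^2}{\ell_kQ},\qquad\tilde B(r)=B(r)-B(R),$$
so that $\sum_kd_k=R$. Let $\Pi$ be the projection onto $\{v:v_S=0,\ \|v\|_\infty\le\nu\}$. By (11),
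$$\mathbb E\|\tilde B(r)-\Pi\tilde B(r)\|^2\le R\big(|S|+pe^{-L}\big)\le C/L.$$
Set $Z(r_k)=f_k+\Pi\tilde B(r_k)\in F_k$, and let $Z-\tilde B$ be linear between these times.

Let $f(r)$ interpolate the $f_k$ linearly. Then $f(r)+\Pi\tilde B(r)\in D$, and $Z(r)$ is within $O(L^{-1/2})$ of this point in root mean square. So $Z$ is an $O(L^{-1/2})$-plan, with
$$\mathcal I_k\le\frac{\big(\|f_k-f_{k+1}\|+O(L^{-1/2})\big)^2}{d_k}=(1+o(1))\frac{\ell_kQ}R.$$
By (5), $n_c\le(1+o(1))\,2LQ/\nu^2$.

*2) Lower bound.* Take a $0$-plan with $\bar n:=\max_k\mathcal I_k/\ell_k\le CL/\nu^2$, and let $R$ now be its total duration. Since $\mathbb EZ(r_k)\in F_k$, Cauchy–Schwarz gives
$$Q\le\sum_k\frac{\|\mathbb EZ(r_k)-\mathbb EZ(r_{k+1})\|^2}{\ell_k}\le\sum_k\frac{d_k\mathcal I_k}{\ell_k}\le\bar nR.$$
Next, $-B(R)=Z(0)+V(R)-V(0)$ and $Z(0)\in D$. Hence $\operatorname{dist}(B(R),\nu\mathbb B_\infty)\le1+\|V(R)-V(0)\|$. Taking second moments and dividing by $R$,
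$$p\,\mathbb E\big(|\varsigma|-\nu/\sqrt R\big)_+^2\le2/R+2\bar n.$$
Suppose $R\ge(1+\varepsilon)\nu^2/(2L)$ for a fixed $\varepsilon>0$. Then the right side is at most $CL/\nu^2$. By the Gaussian tail lower bound, the left side is at least $\nu^{-2}\exp\big(\varepsilon L/(1+\varepsilon)-o(L)\big)$, a contradiction. Thus $R\le(1+o(1))\nu^2/(2L)$, and $\bar n\ge Q/R$ gives the result. ∎

### B. Proof for Proposition 3

The derivative of the left side of (6) has the sign of $\alpha\cos\alpha-\sin\alpha<0$. That side decreases from $1$ to $-\infty$ on $(0,\pi)$, so $\alpha_k$ is well defined.

When $\gamma=1$, we have $F_k=\{u_k\}$, and the segments can be optimized separately. Consider one segment $[0,R]$ from $u$ to $\tilde u$, and put $\rho=\langle u,\tilde u\rangle$. Rescale time so that $\mathbb E\|B(r)\|^2=r$. The cost becomes $p\,\mathbb E\int\|V'\|^2$. We must show that the least value of $\mathbb E\int\|V'\|^2$, over all $R$ and subject to $\mathbb E\|Z(r)\|^2\le1$, is $\Lambda_k$.

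*1) The Lagrangian.* Let $\mu\ge0$ be piecewise continuous on $[0,R]$. Let $\phi,\psi$ solve $f''=\mu f$ with $\phi(0)=\psi(R)=0$ and $\phi(R)=\psi(0)=1$. Their Wronskian $\Omega=\phi'\psi-\phi\psi'$ is constant. The Green function and its diagonal are
$$\Gamma(r,v)=\phi(\min\{r,v\})\,\psi(\max\{r,v\})/\Omega,\qquad\Gamma(r)=\Gamma(r,r).$$
Let $B^\circ(r)=B(r)-rB(R)/R$. With the endpoints fixed, the pathwise minimizer of $\int(\|V'\|^2+\mu\|Z\|^2)$ is characterized by $V''=\mu Z$. It is $Z=m+Y$, where
$$m=\psi u+\phi\tilde u,\qquad Y(r)=B^\circ(r)-\int\Gamma(r,v)\mu(v)B^\circ(v)\,dv=\int\partial_v\Gamma(r,v)\,dB(v).$$
The expected minimum splits into the contributions of $m$ and $Y$. Integration by parts shows that the first is $\mathcal D=\langle m,m'\rangle\big|_0^R$ and the second is
$$\mathbb E\Big[\frac{\|B(R)\|^2}R+\int\mu\langle B^\circ,Y\rangle\Big]=1+\int\mu\Gamma.$$
So every feasible path of duration $R$ has
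$$\mathbb E\int\|V'\|^2\ge\mathcal D-\int\mu+1+\int\mu\Gamma.$$
For another duration $\sigma R$, use the multiplier $\sigma^{-2}\mu(r/\sigma)$. This divides $\mathcal D$ and $\int\mu$ by $\sigma$, and leaves $\int\mu\Gamma$ unchanged.

Let $\mathcal E(r)=\mathbb E\|m(r)+Y(r)\|^2$. The optimum over all durations is therefore $1+\int\mu\Gamma$, provided that
$$\mathcal D=\int\mu,\qquad\mathcal E\le1,\qquad\mathcal E=1\text{ wherever }\mu>0.\tag{19}$$

*2) An equation for $\mathcal E$.* The Itô isometry gives $\mathcal E=P_1\psi^2+P_2\phi^2+2\rho\phi\psi$, where
$$P_1(r)=1+\Omega^{-2}\int_0^r\phi'^2,\qquad P_2(r)=\|\tilde u\|^2+\Omega^{-2}\int_r^R\psi'^2.$$
Put $\mathcal H=P_1\psi'^2+P_2\phi'^2+2(\rho+1/\Omega)\phi'\psi'$. Differentiation gives
$$\mathcal E'=2P_1\psi\psi'+2P_2\phi\phi'+(2\rho+1/\Omega)(\phi\psi)',$$
$$\mathcal E''=2\mu(\mathcal E+\Gamma)+2\mathcal H,\qquad\mathcal H'=\mu(\mathcal E'+\Gamma').$$
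In particular, $\mathcal E(0)=1$ and $\mathcal E'(0)=2\psi'(0)+2\rho\Omega+1$.

Suppose $\mu=\kappa/(1+\Gamma)^2$ on an initial interval, for a constant $\kappa$. There the pair $(F,H)=(\mathcal E-1,\ \mathcal H+\kappa/(1+\Gamma))$ solves
$$F''=2\mu F+2H,\qquad H'=\mu F'.$$
The solution space is three-dimensional, and is spanned by $(\psi^2,\psi'^2)$, $(\phi\psi,\phi'\psi')$ and $(\phi^2,\phi'^2)$. Hence, if $\mathcal E'(0)=0$, there is a constant $y$ such that on this interval
$$\mathcal E=1+y\phi^2,\qquad\mathcal H=y\phi'^2-\frac\kappa{1+\Gamma}.\tag{20}$$

*3) Segments $k<K$.* Let $\alpha=\alpha_k$, $a=\cot^2(\alpha/2)$ and $\kappa=(1+a)/4$. Define $q(r)$ and $\mu(r)$ by
$$\mu=\frac{(a+q^2)^2}{16\kappa},\qquad q'=-2\mu,\qquad q(0)=1.$$
Let $R$ be the time at which $q=-1$. With $\Theta(q)=a^{-1/2}\arctan(q/\sqrt a)$, we have
$$\phi=\sqrt\kappa\,\frac{1-q}{\sqrt{a+q^2}}\,e^{-\Theta(1)-\Theta(q)},\qquad\psi=\sqrt\kappa\,\frac{1+q}{\sqrt{a+q^2}}\,e^{-\Theta(1)+\Theta(q)}.$$
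Indeed, these functions have the right boundary values, and their logarithmic derivatives
$$\frac{\phi'}\phi=\frac{a+q^2}{2(1-q)},\qquad\frac{\psi'}\psi=-\frac{a+q^2}{2(1+q)}$$
both solve $f'+f^2=\mu$. It follows that
$$\Gamma=\frac{1-q^2}{a+q^2},\qquad\mu=\frac\kappa{(1+\Gamma)^2},\qquad\psi'(0)=-\kappa,\qquad\Omega=\kappa e^{-\alpha\tan(\alpha/2)}.$$
By (6), $\rho\Omega=\kappa\cos\alpha=\kappa-\tfrac12$, so $\mathcal E'(0)=0$. Since $\mathcal E(R)=1$, (20) gives $\mathcal E\equiv1$. Also $\mathcal D=2(\kappa-\rho\Omega)=1=\int\mu$. Thus (19) holds, and the optimum is
$$1+\int\mu\Gamma=\frac12\int_{-1}^1\frac{1+a}{a+q^2}\,dq=\frac\alpha{\sin\alpha}.$$

*4) The last segment.* Here $\tilde u=0$ and $\rho=0$. Use the same $\mu$ with $a=1$ and $\kappa=\tfrac12$ until the time $R_1$ at which $q=0$. Put $R=R_1+2$, and $\mu=0$ on $(R_1,R]$.

The function $\psi$ of step 3 has $\psi'/\psi=-\tfrac12$ at $R_1$, so its linear continuation vanishes at $R$. On $[0,R_1]$, therefore, $\psi$ and $\Gamma$ are unchanged, and $\phi$ changes by a constant factor. Again $\mathcal E'(0)=0$, so (20) holds on $[0,R_1]$.

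On $[R_1,R]$, the function $\phi$ is linear and $\mathcal H=y\phi'^2-\tfrac14$ is constant. There we have
$$\mathcal E=1+y\phi^2-(r-R_1)^2/4.$$
The condition $\mathcal E(R)=0$ forces $y=0$. Finally, $\mathcal D=-\psi'(0)=\tfrac12=\int\mu$. Thus (19) holds, and the optimum is
$$1+\frac12\int_0^1\frac{1-q^2}{1+q^2}\,dq=\frac12+\frac\pi4.\qquad∎$$

## APPENDIX D: PROOF FOR THE RESULTS IN SECTION IV

We prove Proposition 4 by examining a certificate on the last segment. Write $S=S_K$ and $\varsigma=\operatorname{sign}(u_K)_S$.

(a) A certificate places $u_K$ in the span of $n_K<p$ independent Gaussian vectors. This event has probability zero.

(b) Lemma 1 holds with $N=\|\cdot\|_1$ and $D=\mathbb B_\infty$, by the same proof. We have $(z_{t_K})_S=\varsigma$ and $z_{n+1}=0$, so there is a first $t\ge t_K$ with $w_t\ne0$. The condition $z_{t+1}=z_{t_K}-w_tx_t\in\mathbb B_\infty$ forces $w_tx_{t,j}\varsigma_j\ge0$ for all $j\in S$. Thus $(x_t)_S$ has sign pattern $\pm\varsigma$. For each $t$ this has probability $2^{1-s}$, and a union bound gives the claim.

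(c) Split the last segment into $J=\lceil n_K/\lfloor s/256\rfloor\rceil$ blocks of length at most $s/256$. For one block, let $A$ consist of its design rows restricted to $S$. Apply (G2) to the $\ell_1$ norm and (G1) to $\|A\varsigma\|/\sqrt s$, both with $t=\sqrt s/16$. With probability at least $1-3e^{-s/512}$, all $w$ satisfy
$$\|A^Tw\|_1\ge\big(\sqrt{2/\pi}-\tfrac18\big)s\|w\|,\qquad|\langle\varsigma,A^Tw\rangle|\le\tfrac18s\|w\|\le\tfrac13\|A^Tw\|_1.$$
Suppose this holds for every block and that a certificate exists. Put $\zeta_t=\nu\varsigma-(z_t)_S$ and $f_t=\|\zeta_t\|_1$. Then $f_{t_K}\le\sqrt s$ and $f_{n+1}=\nu s$.

Since $z_t\in D$, the negative parts of the numbers $\varsigma_j\zeta_{t,j}$ sum to at most $\sqrt s$. Hence $f_t\le\langle\varsigma,\zeta_t\rangle+2\sqrt s$. For consecutive block boundaries $t<t'$, we obtain
$$f_{t'}\le f_t+|\langle\varsigma,\zeta_{t'}-\zeta_t\rangle|+2\sqrt s\le f_t+\tfrac13(f_t+f_{t'})+2\sqrt s.$$
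This rearranges to $f_{t'}+3\sqrt s\le2(f_t+3\sqrt s)$, and so $\nu s\le2^{J+2}\sqrt s$. The assumption on $n_K$ gives $J+2<\log_2(\nu\sqrt s)$, a contradiction. Since $J\le n_K$, a union bound completes the proof. ∎
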